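# Lean 2-layer RBMs attain the maximum Inherent Structure Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Inherent Structure Capacity (ISC) of Bansal, Anand and Bhattacharyya measures how many visible vectors occur in local energy minima of a Restricted Boltzmann Machine (RBM) with Gaussian weights. They bounded it for one hidden layer, where it saturates at $\log_2 1.5$, and gave an upper estimate for two. We determine the single layer ISC: we give an exact integral, and a concave program that is accurate to $O(\log n/n)$ for $n$ visible units and any number of hidden units. We also determine the limiting ISC of 2-layer RBMs with a narrow second layer. Our main result is that, for suitable 2-layer RBMs with $O(n)$ units per layer, with high probability **every one of the $2^n$ visible vectors** occurs in a local minimum. The ISC of these lean networks tends to $1$, the largest possible value, and their $\Theta(n^2)$ parameters are optimal in order.

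## 1 Introduction

It is hard to quantify what a second hidden layer adds to a Boltzmann Machine. Bansal, Anand and Bhattacharyya [3] proposed a measure based on the inherent structures of Stillinger and Weber [16]. One draws the weights at random and counts the visible vectors that occur in a local minimum of the energy. If the expected count is $2^{n\mathcal C}$, the ISC is $\mathcal C$. It is at most $1$.

The main theorem of [3] places the ISC of an RBM with $m$ hidden units between two functions, derived using normal approximations. They meet at $\log_2 1.5\approx0.585$ when $m\to\infty$ with $n$ fixed. For two layers, [3] gives an upper estimate. If that estimate were tight, a *lean* network, meaning one with $O(n)$ units per layer, would match an infinitely wide single layer.

Two questions remain. What is the ISC when $m$ is comparable to $n$? Can a lean network really reach $\log_2 1.5$, and how far beyond it can it go?

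This paper contributes the following.

1. **One layer.** We replace the two bounds by an exact formula, and evaluate it up to $O(\log n/n)$ uniformly in $m$ (Theorem 1). For $m=n$ the ISC tends to $0.3017\ldots$

2. **A narrow second layer.** We find the exact limit of the ISC in an explicit range of widths (Theorem 2). Layers of $12n$ and $n/40$ units already beat every single layer RBM. In contrast, the layers of $1.6n$ and $0.6n$ units proposed in [3] have ISC below $0.483$ for large $n$ (Corollary 2).

3. **Maximum capacity.** There are lean 2-layer RBMs in which, with probability exponentially close to one, all $2^n$ visible vectors occur in local minima (Theorem 3). No 2-layer architecture with $o(n^2)$ parameters has ISC tending to $1$ (Corollary 3).

## 2 Model and Notations

We use the model and prior of [3]. The network $\mathrm{RBM}_{n,m_1,m_2}$ has states $(v,h,g)\in\{0,1\}^n\times\{0,1\}^{m_1}\times\{0,1\}^{m_2}$ and energy
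$$E(v,h,g)=-v^TWh-h^TUg .$$
The biases are zero and the entries of $W$ and $U$ are independent $N(0,1)$ variables. Any other common variance gives the same results. Omitting $g$ and $U$ gives $\mathrm{RBM}_{n,m}$.

A unit is *on* if its value is $1$. Its *field* is the sum of the weights joining it to neighbours that are on.

**Definition 1 (Stable states).** A state is *stable* if every single flip strictly raises the energy. Equivalently, every on unit has a positive field and every off unit has a negative field.

**Definition 2 (Inherent Structure Capacity [3]).** Let $\mathcal N(n,m_1,m_2)$ be the number of $v$ for which some state $(v,h,g)$ is stable. Then
$$\mathcal C(n,m_1,m_2)=\tfrac1n\log_2\mathbb E\,\mathcal N(n,m_1,m_2).$$
The quantities $\mathcal N(n,m)$ and $\mathcal C(n,m)$ are defined in the same way.

We write $|x|$ for the number of ones in $x$, $d_H$ for Hamming distance, and $H$ for binary entropy in nats. The standard normal density and distribution function are $\phi$ and $\Phi$. The letter $C$ denotes an absolute constant that may change from line to line.

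## 3 Problem Statement

We want the value of $\mathcal C(n,m)$ at all widths. We also want the largest limit of $\mathcal C(n,m_1,m_2)$ that is possible with $m_1,m_2=O(n)$.

The second problem has an extra difficulty. In a stable state of a single layer RBM, $v$ determines $h$, so it is enough to count states. With two layers, exponentially many stable states may share one $v$. The expected number of states then gives only an upper bound.

### 3.1 Related Work

The closest work is [3]. We know of no later improvement of its bounds, and of no earlier lower bound placing a 2-layer ISC above $\log_2 1.5$. Montúfar and Morton [13] study modes and perfectly reconstructible vectors, and Reinhart and De les Coves [14] prove separations between shallow and deep models. In both cases the weights may be chosen, whereas here they are random.

For the Sherrington–Kirkpatrick (SK) model, the growth rate of the expected number of local minima was found in [5, 18] and proved in [2]. McKenna [10] treats bipartite spherical models. McKenna and Wu [11] give a general formula for discrete models whose fields are independent Gaussians plus a few shared ones. Their covariances are block diagonal plus a positive semidefinite matrix of low rank. In an RBM the low rank part is indefinite, so their theorem does not apply directly. Theorem 1 nevertheless uses the same basic idea as [2, 11], which is to isolate a shared Gaussian variable.

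The proof of Theorem 3 borrows several ideas.

- States whose fields are bounded away from zero were constructed by second moment arguments in [6, 12]. Sellke [15] used such gaps to obtain energy barriers in the SK model.
- Weighting a second moment to cancel its leading correlation is due to Achlioptas and Peres [1]. Amplifying a weak second moment bound by concentration is due to Frieze [7].
- Lemma 6 adapts Talagrand's method of adding perceptron constraints one at a time [17]; see also [19].

## 4 Inherent structures of a Gaussian RBM

We start with the probability that one state is stable. Let $X_1,\dots,X_r$ be independent standard normals with average $\bar X$, and put
$$q_r(z)=\mathbb P\big(X_i-\bar X+z/\sqrt r>0\text{ for all }i\le r\big).$$
This function is nondecreasing and vanishes for $z\le0$.

**Lemma 1.** *In $\mathrm{RBM}_{n,m}$, a state with $|v|=r\ge1$ and $|h|=l\ge1$ is stable with probability*
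$$2^{-(n-r)-(m-l)}\int_0^\infty q_r(z)q_l(z)\phi(z)\,dz .$$
*No state with $v=0$ or $h=0$ is stable.*

*Proof.* Supplement B. ∎

The exponential rates are described by three functions. For $\mu,t,a,b>0$ define
$$K(\mu)=\min_{s\in\mathbb R}\Big\{\tfrac12(\mu-s)^2+\ln\Phi(s)\Big\},$$
$$G(t)=\sup_{0<\rho\le1}\Big\{H(\rho)-(1-\rho)\ln2+\rho K\big(\sqrt{t/\rho}\big)\Big\},$$
$$\Psi(a,b)=\sup_{t>0}\Big\{aG(t/a)+bG(t/b)-t/2\Big\}.\tag{1}$$
Here $\rho$ is the fraction of a layer that is on.

**Lemma 2.** *The expressions maximized in $G$ and $\Psi$ are concave. The function $\Psi$ is positive, symmetric, concave and homogeneous of degree one. Moreover,*
$$\Psi(a,b)\ge a\Big[\ln1.5+\tfrac23K\Big(\sqrt{\tfrac{3b}{2\pi a}}\Big)\Big],\tag{2}$$
$$\Psi(1,1)=2\ln\Big(\tfrac12+\max_s\Phi(s)e^{-s^2/2}\Big).\tag{3}$$

*Proof.* Supplement C. ∎

## 5 Exact capacity of $\mathrm{RBM}_{n,m}$

### 5.1 Computing the ISC

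One more lemma connects $q_r$ with $K$.

**Lemma 3.** *For $r\ge1$ and $z>0$ we have $q_r(z)\ge\frac14e^{rK(z/\sqrt r)}$. For $z\ge1$ we also have $q_r(z)\le3r\,e^{rK(z/\sqrt r)}$.*

*Proof.* Supplement D. ∎

**Theorem 1 (ISC of $\mathrm{RBM}_{n,m}$).** *Let $A_n(z)=\sum_{r=1}^n\binom nr2^{r-n}q_r(z)$. For all $n,m\ge1$,*
$$\mathbb E\,\mathcal N(n,m)=\int_0^\infty A_n(z)A_m(z)\phi(z)\,dz\ \le\ 1.5^{\min(n,m)}.$$
*For all $n\ge2$ and $m\ge1$,*
$$\Big|\mathcal C(n,m)-\frac{\Psi(1,m/n)}{\ln2}\Big|\le\frac{C\ln n}{n}.$$

*Proof.* Supplement E. ∎

### 5.2 The limit of a single layer

**Corollary 1.** *Every single layer RBM has $\mathcal C(n,m)\le\log_2 1.5$. If $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$, then $\mathcal C(n,m)\to\Psi(1,\alpha)/\ln2$. For $\alpha=1$ the limit lies between $0.3016$ and $0.3018$.*

*Proof.* Only the numerical value needs checking. The function $\ln\Phi(s)-s^2/2$ has second derivative at most $-1$. At $s=\frac12$ its exponential is $0.61021\ldots$ and its derivative lies in $(0,0.0092)$. So the maximum in (3) lies in $[0.61021,0.61025]$. ∎

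At $m=n$, the closed form used in [3] gives about $0.37$.

## 6 ISC of 2-layer architectures

### 6.1 Exact capacity with a narrow second layer

As observed in [3], merging $v$ and $g$ into one layer identifies the stable states of $\mathrm{RBM}_{n,m_1,m_2}$ with those of $\mathrm{RBM}_{n+m_2,m_1}$. For a lower bound we must show that few of these states share a visible vector.

In this subsection $n\to\infty$, $m_1/n\to\alpha_1>0$ and $m_2/n\to\alpha_2>0$. We call the second layer *narrow* if
$$\frac{11\sqrt{\alpha_2(1+\alpha_2)}}{\alpha_1}+13\,\alpha_2^{3/4}(1+\alpha_2)^{1/4}\le1.\tag{4}$$
For every $\alpha_1$ this holds once $\alpha_2$ is small enough. It holds whenever $\alpha_1\ge10$ and $\alpha_2\le1/40$.

**Lemma 4.** *Assume (4) and let $n$ be large. Fix a state $(v,h,g)$ with*
$$|v|\le\tfrac23n+1,\qquad1\le|h|\le\tfrac23m_1,\qquad1\le|v|+|g|\le\tfrac23(n+m_2).$$
*Given that it is stable, the expected number of other stable states $(v,h',g')$ with $|h'|=|h|$ and $|g'|=|g|$ is at most $2m_2$.*

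*Proof.* Supplement F. ∎

**Theorem 2 (ISC of $\mathrm{RBM}_{n,m_1,m_2}$).** *For all $\alpha_1,\alpha_2>0$,*
$$\limsup_{n\to\infty}\mathcal C(n,m_1,m_2)\le\frac{\Psi(1+\alpha_2,\alpha_1)}{\ln2}.$$
*If (4) holds, the limit exists and equals the right side.*

*Proof.* Supplement G. ∎

**Corollary 2 (Explicit architectures).**

1. *For $(\alpha_1,\alpha_2)=(12,1/40)$, the limiting ISC exceeds $0.588>\log_2 1.5$.*
2. *For $\alpha_2\le1/40$, the limiting ISC tends to $(1+\alpha_2)\log_2 1.5$ as $\alpha_1\to\infty$.*
3. *For $(\alpha_1,\alpha_2)=(1.6,0.6)$, we have $\limsup\mathcal C<0.483$.*

*Proof.* In part 1 the argument of $K$ in (2) exceeds $2.36>2.3+\phi(2.3)/\Phi(2.3)$. Fact 6 of Supplement A gives $K\ge\ln\Phi(2.3)>-0.011$, and the claim follows. Part 2 follows from (2), the limit $K(\mu)\to0$ as $\mu\to\infty$, and the bound $1.5^{n+m_2}$ of Theorem 1. Part 3 follows from $\Psi(1.6,1.6)=1.6\,\Psi(1,1)$ and Corollary 1. ∎

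Part 2 shows that the upper bound of [3, Corollary 2] is asymptotically attained in this range. Part 3 shows that the upper bound used in [3, Corollary 4] is not.

### 6.2 Maximum capacity with $\Theta(n^2)$ parameters

We now study the two hidden layers on their own. Put $f(h)=\max_g h^TUg$, which is nonnegative.

**Definition 3 (Deep valleys).** A vector $x\in\{0,1\}^{m_1}$ is the *centre of a deep valley of radius $R$* if
$$f(x')\le f(x)-\tfrac12R\sqrt{m_2}\qquad\text{whenever }d_H(x,x')=R .$$

**Lemma 5.** *For every sufficiently large integer $\kappa$ there is $c>0$ with the following property. Let $m_1=N$ be large, $m_2=\kappa N$ and $R=\lceil\kappa^{-23}N\rceil$. With probability at least $1-e^{-cN}$, there are at least $e^{cN}$ centres of deep valleys of radius $R$, at pairwise distance at least $3R$.*

*Proof.* Supplement H. ∎

If $n$ is a small fraction of $N$, clamping the visible layer cannot destroy a deep valley. So each $v$ has exponentially many hidden configurations in which the hidden units are stable. The next lemma lets us find one in which the visible units are stable too.

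**Lemma 6.** *For each $\eta>0$ there is $\beta\in(0,\frac12]$ with the following property. Let $T$ be a finite nonempty subset of a Euclidean unit ball with pairwise distances at least $\eta$. Let $w_1,\dots,w_n$ be independent standard Gaussian vectors. Then*

*(a) $\ \mathbb P\big(\max_{t\in T}w_1\cdot t\le2\sqrt{\beta\ln|T|}\big)\le|T|^{-2\beta}$;*

*(b) $\ \mathbb P\big(\text{no }t\in T\text{ has }w_i\cdot t>0\text{ for all }i\le n\big)\le9^n|T|^{-\beta}$.*

*Proof.* Supplement I. ∎

**Theorem 3 (Lean RBMs of maximum ISC).** *For every sufficiently large integer $\kappa$ there are constants $A,c>0$ such that, for all $n\ge1$, $m_1\ge An$ and $m_2=\kappa m_1$,*
$$\mathbb P\big(\mathcal N(n,m_1,m_2)=2^n\big)\ge1-e^{-cm_1}.$$
*In particular,*
$$1+\tfrac1n\log_2(1-e^{-cm_1})\le\mathcal C(n,m_1,m_2)\le1.$$

*Proof.* Supplement J. ∎

**Corollary 3 (Optimal budget on parameters).** *There are 2-layer RBMs with $O(n^2)$ parameters whose ISC tends to $1$. Any sequence of 2-layer RBMs whose ISC tends to $1$ as $n\to\infty$ eventually has $m_1>1.7n$ and $m_2>0.7n$, and hence $\Omega(n^2)$ parameters.*

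*Proof.* For the first claim take $m_1=\lceil An\rceil$ in Theorem 3. For the second, merging $v$ with $g$ and applying Theorem 1 gives $n\,\mathcal C\le\min(n+m_2,m_1)\log_2 1.5$. Finally, $1/\log_2 1.5>1.709$. ∎

*Remark.* The vectors counted in Definition 2 are interpreted in [3] as modes of the visible marginal distribution. A distribution on $\{0,1\}^n$ has at most $2^{n-1}$ modes, so Theorem 3 shows that the two notions differ for two layers. All our results concern Definition 2.

## 7 Comparison of architectures

The table collects the limits as $n\to\infty$. The last column is proved and uses no simulation.

| Hidden layers | Estimate in [3] | This paper |
|---|---|---|
| $m=\alpha n$ | upper and lower bounds | $\Psi(1,\alpha)/\ln2$ |
| $m=n$ | about $0.37$ (upper) | $0.3017\ldots$ |
| $(1.6n,\ 0.6n)$ | $0.585$ (upper) | below $0.483$ |
| $(\alpha_1n,\ \alpha_2n)$ under (4) | upper only | $\Psi(1+\alpha_2,\alpha_1)/\ln2$ |
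| $(12n,\ n/40)$ | upper only | above $0.588$ |
| $(An,\ \kappa An)$ | no lower bound | $1$ |

## 8 Conclusion

The single layer ISC is given asymptotically by a concave program and never exceeds $\log_2 1.5$. A narrow second layer passes this barrier, and two layers of linear width reach the maximum value $1$.

The constants that our proof gives in Theorem 3 are very large, and we have not optimized them. The smallest widths that give ISC $1$ remain unknown, as does the exact ISC between the ranges of Theorems 2 and 3.

---

# Supplementary material

## A Preliminary Facts

Throughout, $Z$ is a standard normal variable.

1. If $k$ independent standard normals are conditioned to have sum $s$, they have the law of $(s/k+X_i-\bar X)_{i\le k}$. In particular each is Gaussian with mean $s/k$ and variance at most $1$.

2. If $x$ and $x'$ make an angle $\vartheta$ and $w$ is a standard Gaussian vector, then $\mathbb P(w\cdot x'>0\mid w\cdot x<0)=\vartheta/\pi$.

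3. For $t\ge0$ we have $\mathbb P(|Z|>t)\le e^{-t^2/2}$, and hence $\mathbb E(|Z|-t)_+^2\le2e^{-t^2/2}$. Also $\mathbb P(Z>t)\ge e^{-t^2/2}/(C(1+t))$.

4. *Concentration* [4]. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$. The same bound holds for the lower tail.

   *Sudakov's inequality* [4]. If $T$ has pairwise distances at least $\eta$, then $\mathbb E\max_{t\in T}w\cdot t\ge c_0\eta\sqrt{\ln|T|}$, where $c_0>0$ is absolute.

5. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at least $1/(8\sigma)$ at its mean [9, Lemma 5.5].

6. Let $\zeta=\phi/\Phi$, and let $Y_s$ be an $N(s,1)$ variable conditioned to be positive. Its mean is $e(s)=s+\zeta(s)$ and its variance is $e'(s)=1-\zeta(s)e(s)\in(0,1)$. The function $e$ increases from $0$ to $\infty$.

   The expression defining $K(\mu)$ has $s$-derivative $e(s)-\mu$, so its minimizer is $s=e^{-1}(\mu)$. Hence $K'=\zeta(s)>0$, $K''=1-1/e'(s)<0$ and $K(\mu)\le\ln\Phi(\mu)<0$. Furthermore, for any $s$,
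   $$\mu\ge s+\zeta(s)\quad\Longrightarrow\quad K(\mu)\ge\ln\Phi(s).$$

7. $H(u)\le2\ln2\sqrt{u(1-u)}$ [8]. Consequently $H(u)\le2\ln2\sqrt u$ and $H(u)\le0.8601\,u^{1/4}$.

## B Proof of Lemma 1

If $v=0$ or $h=0$, some field is zero and the state is not stable.

Otherwise, the fields of the off units involve disjoint sets of weights. These sets are also disjoint from the $r\times l$ block joining the on units. The off units therefore contribute the factor $2^{-(n-r)-(m-l)}$.

The on units are stable when all row and column sums of that block are positive. Let $X_i$ be the row sums divided by $\sqrt l$, and let $X'_j$ be the column sums divided by $\sqrt r$. Each family consists of independent standard normals, and $Z=\sqrt r\bar X=\sqrt l\bar X'$ is standard normal.

Since $\operatorname{Cov}(X_i,X'_j)$ does not depend on $i$ or $j$, the three objects $(X_i-\bar X)_i$, $(X'_j-\bar X')_j$ and $Z$ are uncorrelated. They are jointly Gaussian and hence independent. Given $Z=z$, the required probability is therefore $q_r(z)q_l(z)$. ∎

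## C Proof of Lemma 2

Write $S(\rho,t)$ for the expression maximized in $G$. By Fact 6, $K(\sqrt t)$ is concave in $t$, so its perspective $\rho K(\sqrt{t/\rho})$ is jointly concave. Partial maximization and taking perspectives preserve concavity, which gives all the concavity claims. Symmetry and homogeneity are immediate from (1).

The term $H(\rho)-(1-\rho)\ln2$ has its maximum $\ln1.5$ at $\rho=2/3$. The term $\rho K(\sqrt{t/\rho})$ is negative, decreasing in $\rho$ and increasing in $t$. Hence
$$G\le\ln1.5,\qquad G\text{ is nondecreasing},\qquad G(t)=\sup_{\rho\le2/3}S(\rho,t).\tag{5}$$

Since $e(0)=\sqrt{2/\pi}$, we have $K(\sqrt{2/\pi})=1/\pi-\ln2$. So $G(1/\pi)\ge S(\frac12,\frac1\pi)=\frac1{2\pi}$. Taking $t=b/\pi$ in (1) gives
$$\Psi(a,b)\ge aG\big(b/(\pi a)\big).$$
Choosing $\rho=2/3$ proves (2). For $b\ge a$ the right side is at least $a/(2\pi)$, so $\Psi>0$ by symmetry.

For (3), substitute $t=\rho\mu^2$ and put $k_*=\sup_\mu[K(\mu)-\mu^2/4]$. Then
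$$\Psi(1,1)=2\sup_\rho\big[H(\rho)-(1-\rho)\ln2+\rho k_*\big]=2\ln\big(\tfrac12+e^{k_*}\big).$$
Taking $s=\mu/2$ in the definition of $K$ gives $K(\mu)-\mu^2/4\le\ln\Phi(s)-s^2/2$. The right side is largest when $\zeta(s)=s$. At that point $e(s)=2s=\mu$, so equality holds. ∎

## D Proof of Lemma 3

Let $\mu=z/\sqrt r$ and $s=e^{-1}(\mu)$. Let $p$ be the density of $r^{-1/2}$ times the sum of $r$ independent copies of $Y_s$. The density of $Y_s$ is $\phi(y)e^{sy-s^2/2}/\Phi(s)$ on $y>0$. Changing measure gives
$$q_r(z)\phi(z)=\big(\Phi(s)e^{s^2/2-s\mu}\big)^rp(z),$$
that is,
$$q_r(z)=\sqrt{2\pi}\,p(z)\,e^{rK(\mu)}.$$

The density $p$ is log-concave, with mean $z$ and variance below $1$. Fact 5 gives $p(z)\ge1/8$, which proves the lower bound.

For $s\ge0$ the density of $Y_s$ is at most $1$. For $s<0$ it is at most $\zeta(s)$, and $\zeta(s)<1/\mu$ by Fact 6. Convolution does not increase the maximum of a density. So $p\le\sqrt r\max(1,1/\mu)$, which is at most $r$ when $z\ge1$. ∎

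## E Proof of Theorem 1

**The exact formula.** In a stable state $h$ is determined by $v$, so $\mathcal N(n,m)$ is the number of stable states. Summing Lemma 1 gives the integral.

The only candidate $h$ for a given $v$ depends on the rows of $W$ with $v_i=1$. Given those rows, and provided $h\ne0$, the off visible units are all stable with probability $2^{|v|-n}$. Summing over $v$ gives $\mathbb E\mathcal N\le1.5^n$. Symmetry gives $\mathbb E\mathcal N\le1.5^m$.

**Upper estimate.** For $z\ge1$, Lemma 3 and $\binom nr\le e^{nH(r/n)}$ give $A_n(z)\le3n^2e^{nG(z^2/n)}$. So the integrand is at most $9n^2m^2e^{\Psi(n,m)}$ there. On $[0,1]$ it is at most $e^{1/2}$ times its value at $1$. The range $z>\sqrt{n+m}$ contributes at most $1.5^{n+m}e^{-(n+m)/2}\le1$. Since $\Psi>0$, we get
$$\mathbb E\mathcal N\le(n+m)^Ce^{\Psi(n,m)}.$$

**Lower estimate.** By (5), choose $z>0$ and $\rho,\rho'\le2/3$ with
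$$nS(\rho,z^2/n)+mS(\rho',z^2/m)-z^2/2\ge\Psi(n,m)-1 .$$
Since $S<\frac12$ and $\Psi>0$, we have $z^2\le n+m+2$. Put $r=\max(1,\lfloor\rho n\rfloor)$ and $l=\max(1,\lfloor\rho'm\rfloor)$. We claim that
$$q_r(z)\ge\tfrac14\exp\big(\rho nK(z/\sqrt{\rho n})\big).$$
If $\rho n<1$, this holds because $q_1(z)=1$. Otherwise it follows from Lemma 3, since $rK(z/\sqrt r)$ decreases in $r$.

We also have $\binom nr\ge e^{nH(r/n)}/(n+1)$ and $n|H(r/n)-H(\rho)|\le1+\ln n$. The same bounds hold for $l$. Restrict the integral in Lemma 1 to $[z,\infty)$, and use the monotonicity of $q_r,q_l$ together with Fact 3. This gives
$$\mathbb E\,\#\{\text{stable states with }|v|=r,\ |h|=l\}\ge(n+m)^{-C}e^{\Psi(n,m)}.\tag{6}$$
For later use, note that $r\le2n/3$ and $l\le2m/3$ when $n,m\ge2$.

We have shown that
$$|\ln\mathbb E\mathcal N(n,m)-\Psi(n,m)|\le C\ln(n+m).\tag{7}$$
This proves the theorem for $m\le7n^2$.

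**Very wide layers.** Let $m>7n^2$ and $|v|=r\ge1$. With $h$ the candidate for $v$, the field of an on visible unit $i$ is $\sum_jw_{ij}\mathbf 1[(W^Tv)_j>0]$. Its terms are independent, with mean $(2\pi r)^{-1/2}$ and second moment $\frac12$. By Chebyshev's inequality, some on visible unit is unstable with probability at most $\pi r^2/m<\frac12$. Hence
$$\tfrac12(1.5^n-2^{-n})\le\mathbb E\mathcal N\le1.5^n .$$

Applying (7) to $(kn,km)$ and letting $k\to\infty$ gives $\Psi(n,m)\le n\ln1.5$. Fact 6 gives $K(\mu)\ge\ln\Phi(\mu-1)$ for $\mu\ge1$. So by (2),
$$\Psi(n,m)\ge n\ln1.5+n\ln\Phi(\sqrt{3n}-1)\ge n\ln1.5-C.$$
Thus $|\ln\mathbb E\mathcal N-\Psi(n,m)|\le C$ in this range. ∎

## F Proof of Lemma 4

Stack $W$ and $U^T$ into an $(n+m_2)\times m_1$ matrix $V$. Put $x=(v,g)$, $r=|v|$ and $l=|h|$. Let $I$ be the set of off visible units. Split $V$ into three blocks:

- the rows in $I$;
- the other rows, restricted to columns with $h_j=0$;
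- the other rows, restricted to columns with $h_j=1$.

Each stability condition involves only one block, so the blocks stay independent after conditioning on stability. In the first block, the rows $w_i$ are independent and conditioned only on $w_i\cdot h<0$. In the second, the columns are independent and conditioned only on $(V^Tx)_j<0$.

Any other stable state with the same $v$ has $g'\ne g$. Fix such a $g'$ with $|g'|=|g|$, and write $d_H(g,g')=d=um_2$ and $x'=(v,g')$. The only possible middle layer is $h'=\mathbf 1[V^Tx'>0]$. It does not depend on the first block.

**The change in the middle layer.** The angle $\vartheta$ between $x$ and $x'$ satisfies $1-\cos\vartheta=d/(2|x|)$. Hence
$$\vartheta\ge\sqrt{d/|x|}\ge\sqrt{\nu u},\qquad\text{where }\nu=\frac{3m_2}{2(n+m_2)}.$$
Let $Y$ count the $j$ with $h_j=0$ and $h'_j=1$. By Fact 2, $Y$ is binomial with mean $\mu=(m_1-l)\vartheta/\pi$.

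**The cost in the visible layer.** If $|h'|=l$, the angle between $h$ and $h'$ has cosine $1-Y/l$, so it is at least $\sqrt{2Y/l}$. Apply Fact 2 to the $n-r$ rows in $I$. The conditional probability that $(v,h',g')$ is stable and $|h'|=l$ is then at most
$$\mathbb Ee^{-B\sqrt Y},\qquad\text{where }B=\frac{n-r}{\pi}\sqrt{2/l}.$$

Put $t=B/\sqrt\mu$. Since $\sqrt Y\ge\min(Y,\mu)/\sqrt\mu$ and $1-e^{-t}\ge t/(1+t)$,
$$\mathbb Ee^{-B\sqrt Y}\le e^{-\mu t}+e^{-\mu(1-e^{-t})}\le2\exp\Big(-\Big[\frac1\mu+\frac1{B\sqrt\mu}\Big]^{-1}\Big).\tag{8}$$

**Summing over $g'$.** The hypotheses on $r$ and $l$ give
$$\mu\ge\frac{m_1\sqrt{\nu u}}{3\pi},\qquad B\sqrt\mu\ge\frac{(n/3-1)(\nu u)^{1/4}}{\pi^{3/2}}.$$
By Fact 7, uniformly in $u$,
$$m_2H(u)\Big[\frac1\mu+\frac1{B\sqrt\mu}\Big]\le\frac{10.67\sqrt{\alpha_2(1+\alpha_2)}}{\alpha_1}+12.99\,\alpha_2^{3/4}(1+\alpha_2)^{1/4}+o(1).$$
Here we used $6\pi\ln2\,(2/3)^{1/2}<10.67$ and $0.8601\cdot3\pi^{3/2}(2/3)^{1/4}<12.99$.

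By (4), the right side is at most $1$ for large $n$. So (8) is at most $2e^{-m_2H(u)}$. There are at most $e^{m_2H(u)}$ choices of $g'$ at distance $d$. Each $d\in\{1,\dots,m_2\}$ therefore contributes at most $2$. ∎

## G Proof of Theorem 2

The quantity $\mathcal N(n,m_1,m_2)$ is at most the number of stable states of the merged network $\mathrm{RBM}_{n+m_2,m_1}$. The upper bound follows from (7) and the continuity of the concave function $\Psi$.

Now assume (4). Apply (6) to the merged network. It gives $1\le s\le\frac23(n+m_2)$ and $1\le l\le\frac23m_1$ such that the expected number of stable states with $|v|+|g|=s$ and $|h|=l$ is at least $\exp\big(n\Psi(1+\alpha_2,\alpha_1)-o(n)\big)$. By Lemma 1, all states with these two counts are equally likely to be stable.

The average of $|v|$ over these states is at most $2n/3$. By Markov's inequality, at least a fraction $1/(n+1)$ of them have $|v|\le2n/3+1$. Call that family $\mathcal F$.

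For $\sigma\in\mathcal F$, let $D(\sigma)$ count the other stable states in $\mathcal F$ with the same visible vector. Then
$$\mathcal N(n,m_1,m_2)\ge\sum_{\sigma\in\mathcal F}\frac{\mathbf 1[\sigma\text{ is stable}]}{1+D(\sigma)}.$$
By Jensen's inequality and Lemma 4,
$$\mathbb E\,\mathcal N(n,m_1,m_2)\ge\frac1{1+2m_2}\sum_{\sigma\in\mathcal F}\mathbb P(\sigma\text{ is stable})\ge e^{n\Psi(1+\alpha_2,\alpha_1)-o(n)}.\qquad∎$$

## H Proof of Lemma 5

We first find many states of the two hidden layers in which nearly all fields have the correct sign, with a margin. We then show that these states are centres of deep valleys.

### H.1 A weight that opens a gap

For $t\in\mathbb R$ and $0<\gamma\le\frac14$, define a map $\tau_t$ as follows. It fixes $z$ if $|z-t|\ge\gamma$. Otherwise it sends $z$ to $z-2\gamma$ when $t\ge0$, and to $z+2\gamma$ when $t<0$.

Let $\chi_t$ be the density of $\tau_t(Z)$ relative to the law of $Z$. Thus $\mathbb E\chi_t(Z)=1$, and $\chi_t$ vanishes on $(t-\gamma,t+\gamma)$.

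**Lemma 7.** *We have $\mathbb E\chi_t(Z)^2\le1+7\gamma$. If $Z,Z'$ are jointly Gaussian standard normals with correlation in $[0,\rho_0]$, where $\rho_0<1$, then for all $t,t'$,*
$$\mathbb E\,\chi_t(Z)\chi_{t'}(Z')\le1+C(\rho_0)\gamma^4.$$

*Proof.* Take $t\ge0$. The case $t<0$ is its mirror image. The function $\chi_t-1$ equals $-1$ on $(t-\gamma,t+\gamma)$, equals $\phi(z+2\gamma)/\phi(z)$ on $(t-3\gamma,t-\gamma)$, and vanishes elsewhere. For $z'\ge z\ge-3\gamma$ we have $\phi(z')\le2\phi(z)$. So $|\chi_t-1|\le2$, and its support has length $4\gamma$. This gives the first claim.

Let $\Theta_t(z)=\int_{-\infty}^z(\chi_t-1)\phi$. It vanishes outside the same interval. On that interval,
$$|\Theta_t(z)|\le\mathbb P(z<Z\le z+2\gamma)\le4\gamma\phi(z).$$
Write the joint density of $(Z,Z')$ as $\phi(z)\phi(z')k(z,z')$. Integrating by parts in each variable gives
$$\mathbb E\,\chi_t(Z)\chi_{t'}(Z')-1=\iint\Theta_t(z)\Theta_{t'}(z')\,\partial_z\partial_{z'}k\ \le\ (4\gamma)^4\sup\big[\phi(z)\phi(z')|\partial_z\partial_{z'}k|\big].$$
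The bracket is the joint density times the absolute value of a quadratic polynomial. It is bounded uniformly over correlations in $[0,\rho_0]$. ∎

### H.2 Construction of the valleys

Write $M=\kappa N$, and let $x\in\{0,1\}^N$ and $y\in\{0,1\}^M$ denote the two hidden layers. Set
$$\theta=1/\kappa,\qquad\gamma=\theta^9,\qquad\delta=\theta^{11}/2,\qquad\varepsilon=\theta^{35},\qquad R=\lceil\theta^{23}N\rceil.$$
We take $\kappa$ large first, and then $N$ large. The constants $C$ depend on neither.

Define the *deficits* of a state $(x,y)$ by
$$d_i=\Big(1-\frac{(2x_i-1)(Uy)_i}{\sqrt M}\Big)_+,\qquad d'_j=\Big(\delta-\frac{(2y_j-1)(U^Tx)_j}{\sqrt N}\Big)_+,$$
and put $\Delta(x,y)^2=\sum_id_i^2+\sum_j(d'_j)^2$.

**Step 1: Revealing part of $U$.** Fix a set $F$ of $\lfloor\theta^4N\rfloor$ rows. The rows outside $F$ will always be on. Put $a_j=\sum_{i\notin F}u_{ij}$, and split the columns into
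$$J_+=\{j:a_j>\theta\sqrt N\},\qquad J_-=\{j:a_j<-\theta\sqrt N\},\qquad J_0=\{j:|a_j|\le\theta\sqrt N\}.$$
For $i\in F$ put $\xi_i=\sum_{j\in J_+}u_{ij}$, and let $F^*=\{i\in F:\xi_i\le-2\sqrt M\}$. Let $\mathcal G$ be the $\sigma$-field generated by the $a_j$ and the $\xi_i$.

The $a_j$ are independent centred Gaussians of variance $N-|F|$. Given them, the $\xi_i$ are independent centred Gaussians of variance $|J_+|$. Put $p=\Phi(-4)/2$. By Chebyshev's inequality and Fact 3, the following hold with probability tending to one:
$$|J_+|\ge\frac M4,\qquad|J_0|\le\theta M,\qquad\sum_{j\in J_+}a_j\ge\frac{M\sqrt N}4,\qquad\#\Big\{j:|a_j|\le\frac{\theta^2\sqrt N}2\Big\}\ge\frac{\theta^2M}4,\tag{9}$$
$$p|F|\le|F^*|\le\frac{|F|}2,\qquad\sum_{i\in F}|\xi_i|\le|F|\sqrt M,\qquad\sum_{i\in F}\Big(\frac{|\xi_i|}{\sqrt M}-\kappa^{1/4}\Big)_+^2\le3e^{-\sqrt\kappa/2}N.\tag{10}$$

In Steps 2–4 we condition on $\mathcal G$ and assume (9) and (10). The following three blocks of $U$ are then independent:

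- the rows outside $F$, conditioned on their column sums;
- the block $F\times J_+$, conditioned on its row sums;
- the block $F\times(J_-\cup J_0)$, whose entries are still independent standard normals.

**Step 2: Candidates and weights.** A Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{0,1\}^k$. Greedy packing therefore gives a $\mathcal G$-measurable set $\mathcal X\subset\{0,1\}^N$ with three properties:

- every $x\in\mathcal X$ equals $1$ outside $F^*$;
- distinct members are at distance at least $|F^*|/4\ge3R$;
- $\ln|\mathcal X|\ge|F^*|/8\ge p\theta^4N/16$.

For $x\in\mathcal X$ let $k_x=\sum_{i\in F}x_i$. Then $\theta^2\sqrt N/2\le\sqrt{k_x}\le\theta^2\sqrt N$. For $j\in J_0$ define
$$z_j=\frac1{\sqrt{k_x}}\sum_{i\in F}x_iu_{ij},\qquad t_j=-\frac{a_j}{\sqrt{k_x}},$$
so that $(U^Tx)_j=\sqrt{k_x}(z_j-t_j)$. Let $y(x)$ equal $1$ on $J_+$, $0$ on $J_-$, and $\mathbf 1[z_j>t_j]$ on $J_0$. Call $x$ *good* if $\Delta(x,y(x))^2\le\varepsilon N$.

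Put $\omega_x=\prod_{j\in J_0}\chi_{t_j}(z_j)$. Let $Q_x$ be the probability measure with density $\omega_x$ relative to $\mathbb P(\cdot\mid\mathcal G)$. Under $Q_x$ the $z_j$ are independent, with the laws of $\tau_{t_j}(Z)$. The conditional law of $U$ given the $z_j$ is unchanged.

**Step 3: $Q_x(x\text{ is good})\ge\frac12$.** Write $y=y(x)$, and let $j\in J_0$. If $t_j\ge0$, the $Q_x$-mean of $z_jy_j$ is $\mathbb E[Z;Z\ge t_j+\gamma]$. If $t_j<0$, it is at least $\mathbb E[Z;Z>t_j-\gamma]$. In both cases it is at least $\phi(|t_j|+\gamma)$.

By (9), at least $\theta^2M/4$ indices in $J_0$ have $|t_j|\le1$. The variances of the $z_jy_j$ are bounded. So with $Q_x$-probability $1-o(1)$,
$$\sum_{j\in J_0}z_jy_j\ge\phi(2)\theta^2M/8.\tag{11}$$

Now condition also on values of the $z_j$ satisfying (11). Then $y$ is fixed, and Fact 1 gives the law of each field. In each case below, $Z$ is the standardized fluctuation of that field.

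- *Columns in $J_0$.* Here $|z_j-t_j|\ge\gamma$ and $\gamma\sqrt{k_x}\ge\delta\sqrt N$. So $d'_j=0$.

- *Columns in $J_\pm$.* The variable $(U^Tx)_j-a_j$ is Gaussian with variance at most $\theta^4N$. Its mean is $0$ on $J_-$. On $J_+$ its mean is $\sum_{i\in F}x_i\xi_i/|J_+|$, which is at most $4\theta^4\sqrt N$ in absolute value. So $d'_j\le(\theta^2|Z|-\theta/2)_+$.

- *Off rows.* These lie in $F^*$. The field is $\xi_i\le-2\sqrt M$ plus a centred Gaussian of variance at most $\theta M$. So $d_i\le(\sqrt\theta|Z|-1)_+$.

- *Rows outside $F$.* The field has variance at most $M$. By (9), its mean satisfies
$$\frac{\sum_ja_jy_j}{N-|F|}\ge\frac{M\sqrt N(\frac14-\theta^2)}N\ge\frac{\sqrt{\kappa M}}8.$$
So $d_i\le(1-\sqrt\kappa/8+|Z|)_+$.

- *On rows in $F$.* The field has variance at most $M$ and mean $\xi_i+k_x^{-1/2}\sum_{j\in J_0}z_jy_j$. By (11),
$$d_i\le\big(1-\phi(2)\sqrt\kappa/8+|\xi_i|/\sqrt M+|Z|\big)_+.$$

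For large $\kappa$, each deficit is thus at most $(|Z|-\kappa^{1/4})_+$, with the extra term $(|\xi_i|/\sqrt M-\kappa^{1/4})_+$ in the last case. By Fact 3 and (10), the conditional mean of $\Delta^2$ is at most
$$14\kappa e^{-\sqrt\kappa/2}N\le\varepsilon N/4.$$
Markov's inequality gives $Q_x(x\text{ is good})\ge\frac34-o(1)\ge\frac12$.

**Step 4: The second moment.** Let $X=\sum_{x\in\mathcal X}\omega_x\mathbf 1[x\text{ is good}]$. By Step 3, $\mathbb EX\ge|\mathcal X|/2$.

Take distinct $x,x'\in\mathcal X$, and let $P,P'$ be their supports in $F$. The squared correlation of their variables $z_j$ is
$$\frac{|P\cap P'|^2}{|P||P'|}\le\frac{|P\cap P'|}{|P\cup P'|}\le1-\frac p4 .$$
This bound is an absolute constant. The columns are independent, so Lemma 7 gives
$$\mathbb E\,\omega_x\omega_{x'}\le e^{C\gamma^4M}=e^{C\varepsilon N},\qquad\mathbb E\,\omega_x^2\le e^{7\theta^8N}\le|\mathcal X|^{1/4}.$$

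Hence $\mathbb EX^2\le2|\mathcal X|^2e^{C\varepsilon N}$. By the Paley–Zygmund inequality, $X\ge|\mathcal X|/4$ with probability at least $e^{-C\varepsilon N}/32$. By Markov's inequality, $\sum_x\omega_x^2>|\mathcal X|^{3/2}$ with probability at most $|\mathcal X|^{-1/4}$. The latter is exponentially smaller, because $\varepsilon\ll\theta^4$.

By Cauchy–Schwarz, the number of good $x$ is at least $X^2/\sum_x\omega_x^2$. So with probability at least $e^{-C\varepsilon N}/64$, it is at least
$$|\mathcal X|^{1/2}/16\ \ge\ L:=\lceil e^{\theta^5N}\rceil.$$

**Step 5: Amplification.** We now remove the conditioning on $\mathcal G$. Define
$$\Gamma(U)=\min_{\mathcal Y}\ \max_{x\in\mathcal Y}\ \min_y\Delta(x,y),$$
where $\mathcal Y$ ranges over all $L$-element subsets of $\{0,1\}^N$ with pairwise distances at least $3R$. Steps 1–4 show that
$$\mathbb P\big(\Gamma\le\sqrt{\varepsilon N}\big)\ge e^{-C\varepsilon N}/128.$$

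For fixed $(x,y)$, the map $U\mapsto(Uy/\sqrt M,\,U^Tx/\sqrt N)$ is $\sqrt2$-Lipschitz in the Frobenius norm. Hence so are $\Delta(x,y)$ and $\Gamma$. The lower tail bound in Fact 4 forces $\mathbb E\Gamma\le C\sqrt{\varepsilon N}$. The upper tail bound then gives
$$\mathbb P\big(\Gamma\le C\sqrt{\varepsilon N}\big)\ge1-e^{-\varepsilon N}.\tag{12}$$

**Step 6: Small deficits give deep valleys.** We first prove a uniform bound on the effect of $R$ flips. Let $\sigma\in\{-1,0,1\}^N$ have exactly $R$ nonzero entries. Then $U^T\sigma/\sqrt R$ is a standard Gaussian vector. Put
$$\lambda=\frac{\delta\sqrt N}{2\sqrt R}\ge\frac{\sqrt\kappa}6.$$
We have $\mathbb Ee^{\lambda(|Z|-\lambda)_+}\le1+2e^{-\lambda^2/2}$. By Chernoff's bound, the inequality
$$\sum_j\Big(|(U^T\sigma)_j|-\tfrac12\delta\sqrt N\Big)_+\le\tfrac14R\sqrt M\tag{13}$$
fails with probability at most
$$\exp\big(2Me^{-\lambda^2/2}-\lambda\sqrt{RM}/4\big)\le e^{-\theta^{11}N/2}.$$
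There are at most $(2eN/R)^R\le e^{\theta^{22}N}$ choices of $\sigma$. So (13) holds for all of them with probability at least $1-e^{-\theta^{11}N/4}$.

Assume this event, and let $\Delta=\Delta(x,y)\le C\sqrt{\varepsilon N}$. Let $x'$ differ from $x$ on a set $I$ of size $R$, and let $y'$ differ from $y$ on an arbitrary set $J$. With $\sigma=x'-x$,
$$x'^TUy'-x^TUy\le-\sqrt M\sum_{i\in I}(1-d_i)+\sum_{j\in J}\Big(|(U^T\sigma)_j|-\sqrt N(\delta-d'_j)\Big).$$
We have $\sum_{i\in I}d_i\le\sqrt R\,\Delta$ and $d'_j\le\delta/2+(d'_j)^2/(2\delta)$. Together with (13), these bound the right side by
$$-R\sqrt M+\Delta\sqrt{RM}+\frac{\sqrt N\Delta^2}{2\delta}+\frac{R\sqrt M}4\ \le\ R\sqrt M\Big(-\frac34+C\theta^6+C\theta\Big)\ \le\ -\frac{R\sqrt M}2.$$
Maximizing over $y'$ and using $x^TUy\le f(x)$ shows that $x$ is the centre of a deep valley. By (12), there are $L$ such centres at pairwise distance at least $3R$. This proves the lemma with $c=\theta^{35}/2$. ∎

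## I Proof of Lemma 6

Take $\beta=\min(\frac12,c_0^2\eta^2/16)$.

(a) The maximum is a $1$-Lipschitz function of $w_1$. By Sudakov's inequality its mean is at least $4\sqrt{\beta\ln|T|}$. The claim follows from Gaussian concentration.

(b) Let $T'=\{t\in T:w_1\cdot t>0\}$ and $D=(1+|T|)/(1+|T'|)$. Take $2\le s\le1+|T|$ and $k=\lfloor s/2\rfloor$, so that $s/4\le k\le|T|$.

If $D\ge s$, then $|T'|\le|T|/s$. An independent uniform $k$-subset of $T$ then misses $T'$ with probability at least $1-k/s\ge\frac12$. On the other hand, by (a), each fixed $k$-subset misses $T'$ with probability at most $k^{-2\beta}$. Hence
$$\mathbb P(D\ge s)\le2k^{-2\beta}\le8s^{-2\beta}.$$
The bound $\mathbb P(D\ge s)\le8s^{-2\beta}$ is trivial for all other $s\ge1$. So $\mathbb ED^\beta\le1+\int_1^\infty8u^{-2}\,du=9$. In other words,
$$\mathbb E(1+|T'|)^{-\beta}\le9(1+|T|)^{-\beta}.$$

This also holds for every subset of $T$, including the empty set. Apply it to $w_1,\dots,w_n$ in turn. The set $T_n$ that survives all $n$ constraints satisfies
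$$\mathbb P(T_n=\emptyset)\le\mathbb E(1+|T_n|)^{-\beta}\le9^n|T|^{-\beta}.\qquad∎$$

## J Proof of Theorem 3

Write $N=m_1$ and $M=m_2$. Let $c$ and $R$ be as in Lemma 5, and fix $U$ for which its conclusion holds. Let $\mathcal B_k$ be the Hamming balls of radius $R$ about the valley centres $x_k$.

Points in different balls are at Hamming distance at least $R$. After division by $\sqrt N$, they lie in the unit ball and are at Euclidean distance at least $\eta=\kappa^{-23/2}$. Let $\beta$ be given by Lemma 6 for this $\eta$.

Fix $v$, with support $I$ of size $r$. Let $w_i$ be the rows of $W$, and put $b=\sum_{i\in I}w_i$. Let $h_k(b)$ maximize $f(h)+b\cdot h$ over $\mathcal B_k$, with ties broken by a fixed rule.

**Step 1: The hidden units are stable.** With probability at least $1-e^{-N/2}$ we have $\|b\|\le2\sqrt{nN}$. If $A$ is large, this is less than $\frac12\sqrt{RM}$. Then every $x'$ at distance $R$ from $x_k$ satisfies
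$$f(x')+b\cdot x'\le f(x_k)+b\cdot x_k-\tfrac12R\sqrt M+\|b\|\sqrt R<f(x_k)+b\cdot x_k.$$
So $h=h_k(b)$ is not on the boundary of $\mathcal B_k$, and all its neighbours lie in $\mathcal B_k$.

Let $g$ attain $f(h)$. No flip of $g$ lowers the energy of $(v,h,g)$. For a neighbour $h'$ of $h$,
$$b\cdot h'+h'^TUg\le b\cdot h'+f(h')\le b\cdot h+h^TUg,$$
so no flip of $h$ lowers it either.

These flips in fact raise the energy strictly. Almost surely every sum of weights over a nonempty set is nonzero, so it is enough to have $h\ne0$ and $(v,g)\ne0$. The vector $h$ selected below has nonzero visible fields, so $h\ne0$. If $v=0$, then $f(h)\ge f(x_k)>0$, so $g\ne0$.

It remains to find one $k$ for which all visible fields have the correct sign. If $r=0$, the points $h_k(0)$ do not depend on $W$. Lemma 6(b), applied to the vectors $-w_i$, then supplies such a $k$ except with probability $9^ne^{-\beta cN}$. From now on let $r\ge1$.

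**Step 2: Selecting valleys aligned with $b$.** Adding the optimality inequalities for $h_k(b)$ and $h_k(0)$ gives
$$b\cdot h_k(b)\ge b\cdot h_k(0).\tag{14}$$
Put $L=\lceil e^{\beta cN/4}\rceil$ and $\Lambda=\sqrt{2\beta cN}$. Split the valleys into $L$ groups, each of size at least $e^{cN/2}$.

The points $h_k(0)$ depend only on $U$, and $b/\sqrt r$ is a standard Gaussian vector. Apply Lemma 6(a) to each group and use (14). Except with probability $Le^{-\beta cN}$, every group contains a $k$ with
$$b\cdot h_k(b)/\sqrt N>\Lambda\sqrt r.$$
Take the first such $k$ in each group, and let $T$ be the set of the $L$ points $h_k(b)/\sqrt N$. This set depends on $W$ only through $b$.

**Step 3: The visible units are stable.** Condition on $b$. By Fact 1 we may write
$$w_i=b/r+z_i-\bar z\qquad(i\in I).$$
Here the $z_i$ are independent standard Gaussian vectors with average $\bar z$. They are independent of $b$ and of the rows outside $I$.

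For each $t\in T$, the variable $\bar z\cdot t$ is centred Gaussian with variance at most $1/r$. So $\bar z\cdot t<\Lambda/\sqrt r$ for all $t\in T$, except with probability $Le^{-\Lambda^2/2}=Le^{-\beta cN}$. On that event, Step 2 gives
$$w_i\cdot t>z_i\cdot t\qquad\text{for all }i\in I\text{ and }t\in T.$$

Now apply Lemma 6(b) to $T$ and to the $n$ independent vectors $z_i$ for $i\in I$ and $-w_i$ for $i\notin I$. Except with probability $9^nL^{-\beta}$, some $t\in T$ has positive inner product with all of them. For this $t$ we have $w_i\cdot t>0$ when $v_i=1$, and $w_i\cdot t<0$ when $v_i=0$. Together with Step 1, this shows that the corresponding state $(v,h,g)$ is stable.

**Step 4: All visible vectors at once.** Take a union bound over $v$ and add the failure probability in Lemma 5. This gives
$$\mathbb P(\mathcal N<2^n)\le e^{-cN}+2^n\Big(e^{-N/2}+2Le^{-\beta cN}+9^ne^{-\beta^2cN/4}\Big).$$
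The constants $c$ and $\beta$ depend only on $\kappa$. If $N\ge An$ with $A=A(\kappa)$ large enough, the right side is at most $e^{-\beta^2cN/8}$. This proves the first claim. The bound on $\mathcal C$ follows from $2^n\,\mathbb P(\mathcal N=2^n)\le\mathbb E\mathcal N\le2^n$. ∎
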